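# The Price of Shill-Proof Pacing in Abstract Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

In first-price single-item auction markets, pacing equilibria achieve half of the optimal liquid welfare, and the platform cannot raise its revenue by adding fake buyers. Afiouni and Kroer recently extended these two guarantees to two different classes of general mechanisms. We show that they cannot be combined in general markets, and we quantify the trade-off between them.

We consider mechanisms that see only paced bids, and markets in which each outcome of an allocation opportunity benefits at most $k$ buyers. For $0<\theta<1$, we give an anonymous mechanism in which, at every equilibrium, fake buyers multiply revenue by at most $1+(1-\theta)\theta^{\theta/(1-\theta)}$ and liquid welfare is within a factor $1+k^\theta$ of optimal. Every anonymous mechanism with the same revenue bound loses a factor of at least $1+k^\theta/4$ in the worst case. For exact shill-proofness, the optimal anonymous factor is exactly $k+1$. Even without anonymity, a welfare guarantee independent of $k$ is possible if and only if fake buyers are allowed to double revenue. If exact shill-proofness is required only of revenue-maximizing equilibria, the worst-case loss is still $\Omega(\log k)$.

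## 1 Introduction

An advertiser on a large platform usually states her values and a campaign budget, and leaves the bidding to the platform. Under *pacing*, the platform multiplies her values by a number between zero and one, chosen so that she stays within budget. The mechanism that allocates each opportunity then works with the scaled bids alone.

The platform also controls who appears to be in the market. It can enter campaigns of its own, known as *shills*. It earns nothing from their payments, but their bids move the multipliers of the real buyers, and hence what those buyers pay. A pacing system should therefore allocate well and also give the platform no reason to invent competitors.

First-price single-item auctions do both. Their pacing equilibria are shill-proof (Conitzer et al., 2022) and achieve half of the optimal liquid welfare (see Caragiannis et al., 2026). Afiouni and Kroer (2026) carry each guarantee to richer environments. They prove the welfare guarantee for every *bid-maximizing pay-your-bid* mechanism. They prove shill-proofness, up to tie-breaking, for abstract mechanisms in which a buyer's payment never rises when her opponents bid more. The first result covers arbitrary outcome spaces but one allocation rule. The second covers many allocation rules but comes with no welfare guarantee. This leaves a design question:

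> *In a general market, how much liquid welfare can a pacing mechanism guarantee if the platform is to gain little or nothing from shills?*

We show that the two guarantees are incompatible, whatever the allocation and payment rules. For anonymous mechanisms, we determine the whole trade-off up to a factor of four.

### 1.1 Contributions

Call a mechanism *$\sigma$-shill-proof* if shills can multiply the equilibrium revenue from real buyers by at most $\sigma$, whichever equilibria are played. Call it *$\lambda$-efficient* if every equilibrium achieves a $1/\lambda$ fraction of the optimal liquid welfare. The *rank* $k$ is the largest number of buyers who benefit from one outcome of one opportunity, such as the number of ads on a page. Our lower bounds are worst-case over markets.

#### 1.1.1 A limitation of bid maximization.

The welfare theorem of Afiouni and Kroer implies that bid maximization is 2-shill-proof. An example with two real buyers and one shill shows that this factor is tight (Proposition 1).

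#### 1.1.2 A family of norm-maximizing mechanisms.

For $\theta\in[0,1]$, define

$$\sigma_\theta=1+\sup_{r\ge1}\bigl(r^{-\theta}-r^{-1}\bigr).$$

This decreases continuously from $\sigma_0=2$ to $\sigma_1=1$. For $0<\theta<1$, the supremum is attained at $r_\theta=\theta^{-1/(1-\theta)}$, and $\sigma_\theta=1+(1-\theta)\theta^{\theta/(1-\theta)}$.

We give an anonymous mechanism that maximizes the $\ell_{1/(1-\theta)}$ norm of the bids. It has a unique equilibrium pacing vector, is $\sigma_\theta$-shill-proof, and is $(1+k^\theta)$-efficient at rank $k$ (Theorem 1).

#### 1.1.3 A matching lower bound for anonymous mechanisms.

Our main result is that no anonymous $\sigma_\theta$-shill-proof mechanism can guarantee a factor below $1+k^\theta/4$ (Theorem 2). We assume no monotonicity, continuity or scale invariance. In several cases the two bounds agree exactly:

| Revenue factor $\sigma$ allowed to shills | Optimal welfare factor among anonymous mechanisms |
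|---|---|
| $1$ | $1+k$ |
| $5/4$ | $1+\sqrt k$, when $k$ is a power of $4$ |
| $\sigma_\theta$ | between $1+k^\theta/4$ and $1+k^\theta$ |
| $2$ | $2$ |

#### 1.1.4 Lower bounds without anonymity.

For every $\sigma<2$, a $\sigma$-shill-proof mechanism loses a factor polynomial in $k$ even if it may use the buyers' names, drawn from an unlimited pool (Theorem 3). Thus 2 is the exact threshold for a constant welfare guarantee.

Afiouni and Kroer define shill-proofness by comparing only revenue-maximizing equilibria. This weaker requirement still forces a loss of $\Omega(\log k)$, again without anonymity (Theorem 4). We do not know the optimal rates in these two settings.

### 1.2 Implications for Platform Design

Among mechanisms that see only paced bids and have a constant welfare guarantee in all markets, bid maximization already has the best worst-case resistance to shills. A platform that wants more resistance must exploit the structure of its market or accept a loss that grows with the rank. The norm-maximizing mechanisms offer one parameter for making this choice.

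The loss comes from separating budget management from allocation. A rule that reads true values and budgets could maximize liquid welfare and charge each buyer her contribution to it. Shills could not improve on that revenue. Our lower bounds exploit the fact that a paced bid does not reveal whether the buyer's budget is binding.

### 1.3 Additional Related Literature

The closest works are Conitzer et al. (2022) and Afiouni and Kroer (2026). Our convex program adapts theirs. Liquid welfare was introduced by Dobzinski and Paes Leme (2014), and factor-two guarantees for pacing appear in Aggarwal et al. (2019) and Gaitonde et al. (2023), among others. Our welfare upper bound uses the usual split into paced and unpaced buyers.

Caragiannis and Voudouris (2017) prove a lower bound of $2-1/n$ for Nash equilibria of mechanisms that divide one resource among $n$ budgeted users. They reinterpret an equilibrium of one instance as an equilibrium of another. Lemma 1 adapts their argument to pacing, and the case $\theta=0$ of Theorem 2 is the analogue of their bound. We obtain unbounded losses by alternating such reinterpretations with the addition of shills.

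Akbarpour and Li (2020) and Komo et al. (2024) study manipulation by the seller in auctions without budgets. Wadhwa et al. (2026) find a conflict between shill-proofness and efficiency in blockchain fee mechanisms. Goel and Khani (2014) and Goel et al. (2015) measure the welfare cost of revenue monotonicity in truthful ad auctions. Our hard markets are a special case of the multi-group auctions in the latter paper.

Comparing an instance with symmetric subinstances is a technique used by Immorlica et al. (2008) for cost sharing. Using Ramsey's theorem to remove dependence on names is standard in distributed computing (Naor and Stockmeyer, 1995).

## 2 Model

A *market* consists of $m$ opportunities. Opportunity $j$ has a finite set $Y_j$ of outcomes, and an *allocation* $x$ specifies a lottery $x_j$ over each $Y_j$. An *instance* is a finite set $N\subset\mathbb N$ of buyers with budgets $B_i>0$ and values $v_{ij}(y)\ge0$. Buyer $i$ values $x$ at

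$$v_i(x)=\sum_j\mathbb E_{y\sim x_j}[v_{ij}(y)].$$

These markets satisfy the convexity assumptions of Afiouni and Kroer (2026, Section 4.1). The *rank* of an instance is $\max_{j,y}|\{i:v_{ij}(y)>0\}|$. Single-item auction markets have rank one, however many items they contain.

Bids have the same form as values. A *mechanism* $\mathcal M$ assigns to each finite set of buyers and each bid profile $b$ a nonempty set $\mathcal M(b)$ of allocation-payment pairs $(x,p)$. We require individual rationality: $0\le p_i\le b_i(x)$. The set $\mathcal M(b)$ lists the permitted resolutions of ties. We call $(b,x,p)$ a *state* if $(x,p)\in\mathcal M(b)$. Its *revenue* is $\sum_ip_i$. A mechanism is *anonymous* if renaming the buyers renames its states accordingly.

**Definition 1 (Pacing equilibrium).** A state $(b,x,p)$ is an *equilibrium* of an instance if, for every buyer $i$, we have $b_i=\alpha_iv_i$ with $\alpha_i\in[0,1]$, and $p_i\le B_i$, with equality whenever $\alpha_i<1$. Buyers with $\alpha_i<1$ are *paced*.

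Individual rationality forces $\alpha_i>0$ in equilibrium. Throughout, we consider only mechanisms for which every instance has an equilibrium.

**Definition 2 (Efficiency).** Let $\mathrm{LW}(x)=\sum_i\min\{v_i(x),B_i\}$ and $\mathrm{OPT}=\max_x\mathrm{LW}(x)$. For $\lambda\ge1$, a mechanism is *$\lambda$-efficient* if $\mathrm{OPT}\le\lambda\,\mathrm{LW}(x)$ at every equilibrium.

An *extension* of an instance adds a possibly empty set of shills, each with values and a budget. As in earlier work, the platform's gain counts only payments from the real buyers.

**Definition 3 (Shill-proofness).** For $\sigma\ge1$, a mechanism is *$\sigma$-shill-proof* if

$$\sum_{i\in N}p_i'\le\sigma\sum_{i\in N}p_i$$

whenever $p$ is an equilibrium payment vector of an instance with buyers $N$, and $p'$ is an equilibrium payment vector of an extension.

When equilibrium revenue is unique, every equilibrium is revenue-maximizing, and the case $\sigma=1$ is the property studied by Afiouni and Kroer. Section 5.3 treats their formulation without uniqueness.

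## 3 Bid Maximization and Shill Bids

The bid-maximizing pay-your-bid mechanism chooses $x$ to maximize $\sum_ib_i(x)$ and charges $p_i=b_i(x)$. Its equilibrium revenue is at least $\mathrm{OPT}/2$ (Afiouni and Kroer, 2026, Section 4.2). Real buyers never pay more than $\mathrm{OPT}$ in total, with or without shills. The mechanism is therefore 2-shill-proof.

**Proposition 1.** *For every $\sigma<2$, the bid-maximizing pay-your-bid mechanism fails to be $\sigma$-shill-proof, already with two outcomes, two real buyers and one shill.*

In the example, a page shows either one image ad or two text ads. The image advertiser is paced and wins the page. A fake text ad forces her to spend the same budget on a small share of the page. The rest of the time, a real text advertiser is shown and pays as well.

This mechanism violates the opponent inverse monotonicity assumption of Afiouni and Kroer, so the example is consistent with their shill-proofness proposition. It shows that the assumption is also needed in the remark ending their Section 5.2.2, which applies that proposition to bid-maximizing mechanisms.

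## 4 Norm-Maximizing Mechanisms

The attack above works because a small bidder pays her full bid when a large bidder carries her to victory. We weaken it by discounting small bids.

Fix $\theta\in[0,1)$ and let $q=1/(1-\theta)$. Write $b_j(y)=(b_{ij}(y))_i$ and

$$R_j=\max_{y\in Y_j}\|b_j(y)\|_q.$$

At opportunity $j$, the mechanism $\mathcal M_\theta$ may use any lottery $x_j$ over the maximizers. It charges buyer $i$

$$p_{ij}=\frac{\mathbb E_{y\sim x_j}[b_{ij}(y)^q]}{R_j^{\,q-1}},$$

or zero if $R_j=0$, and sets $p_i=\sum_jp_{ij}$. Since $b_{ij}(y)\le R_j$, this is individually rational. Opportunity $j$ raises exactly $R_j$.

The mechanism $\mathcal M_0$ is bid maximization. For $\theta=1$ we take $q=\infty$ and let $\mathcal M_1$ sell the right to choose each outcome in a first-price auction, with ties split arbitrarily. There buyer $i$ bids $\max_yb_{ij}(y)$, and a winner's favorite outcome is implemented. Each $\mathcal M_\theta$ is anonymous.

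**Theorem 1 (Guarantees of norm maximization).** *For every $\theta\in[0,1]$ and every market, $\mathcal M_\theta$ has the following properties.*

1. *Every instance has an equilibrium. The equilibrium pacing vector and revenue are unique.*
2. *The mechanism is $\sigma_\theta$-shill-proof, at every rank.*
3. *At every equilibrium of an instance of rank at most $k$, both revenue and liquid welfare are at least $\mathrm{OPT}/(1+k^\theta)$.*

For example, maximizing the Euclidean norm limits the gain from shills to 25% and loses a factor of at most $1+\sqrt k$.

## 5 General Abstract Mechanisms

All our lower bounds use the *group market* $\mathcal G(L,k)$. It has one opportunity with $L$ outcomes, and each buyer has positive value for exactly one of them. The buyers who value outcome $a$ form *group* $a$. No group has more than $k$ buyers, shills included. A mechanism for $\mathcal G(L,k)$ needs to be defined, and to meet our requirements, only on these instances.

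One can think of a page with $k$ slots on which all ads must share one of $L$ formats. Allowing the mechanism to serve only part of a group would not help it. Serving the whole group for the same payments preserves equilibria and does not lower welfare.

In a given state, let $x_a$ be the probability of outcome $a$ and let $W_a$ be the total bid of group $a$. For a $\lambda$-efficient mechanism, call group $a$ *favored* if $x_a>1/(2\lambda)$. Fewer than $2\lambda$ groups are favored.

**Lemma 1 (Revenue covers losing bids).** *Let a mechanism for $\mathcal G(L,k)$ be $\lambda$-efficient, and consider a state with revenue $P$.*

1. *Every group satisfies $(1-\lambda x_a)W_a\le(\lambda-1)P$. In particular, $W_a\le2\lambda P$ unless $a$ is favored.*
2. *Suppose the state is an equilibrium. Outside the favored groups, every buyer whose value exceeds $2\lambda\sum_iB_i$ spends her entire budget.*

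To bound $\lambda$ from below, it thus suffices to find a state with low revenue in which a rarely served group bids a lot.

### 5.1 Anonymous Mechanisms

Suppose that almost all of the revenue $P$ comes from buyers who have very high values and exhaust their budgets. Multiply the sizes of some losing groups by $r$, by adding copies of their members. The high-value buyers still pay about $P$. The real members of the enlarged groups can then pay at most about $(\sigma-1)P$.

An anonymous mechanism cannot tell which copies are real. Total revenue therefore grows by a factor of at most about $1+(\sigma-1)r$, while the bid of a losing group grows by a factor of $r$. The next proposition shows that this step can be repeated.

**Proposition 2 (Amplification).** *Let $1=u_0\le u_1\le\dots\le u_d\le k$ be integers. Suppose that, for every $L$, some anonymous mechanism for $\mathcal G(L,k)$ is $\sigma$-shill-proof and $\lambda$-efficient. Then*

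$$\lambda\ \ge\ 1+u_d\prod_{t=0}^{d-1}\Bigl(1+(\sigma-1)\frac{u_{t+1}}{u_t}\Bigr)^{-1}.$$

For $0<\theta<1$ we have $1+(\sigma_\theta-1)r_\theta=r_\theta^{1-\theta}$. Growing the groups at rate $r_\theta$ therefore gives the exponent of Theorem 1.

**Theorem 2 (Optimality of norm maximization).** *Fix $\theta\in[0,1]$ and $k\ge1$. Suppose that, for every $L$, some anonymous mechanism for $\mathcal G(L,k)$ is $\sigma_\theta$-shill-proof and $\lambda$-efficient. Then*

$$\lambda\ge1+k^\theta/4.$$

*Moreover, $\lambda\ge1+k^\theta$ if $\theta\in\{0,1\}$, or if $r_\theta$ is an integer and $k$ is a power of $r_\theta$.*

The second row of the table in Section 1.1.3 is the case $\theta=1/2$, where $r_\theta=4$.

### 5.2 Mechanisms That Use Names

The proof of Proposition 2 turns the exact payments in one instance into budgets in the next. If payments depend on names, different choices of real buyers lead to different budgets, and the argument fails. We instead fix all budgets in advance and record only whether each equilibrium bid is at least one. Ramsey's theorem makes this information depend only on the order of the names.

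**Theorem 3 (Polynomial loss without anonymity).** *Fix $1\le\sigma<2$ and an integer $r\ge2$ large enough that*

$$g:=\frac1r+\frac{(\sigma-1)r}{r-1}<1.$$

*Suppose that, for every $L$, some mechanism for $\mathcal G(L,k)$ is $\sigma$-shill-proof and $\lambda$-efficient. Then $\lambda\ge1+g^{-d}/4$ for every integer $d\ge0$ with $(d+1)r^d\le k$. Hence $\lambda=\Omega\bigl((k/\log k)^c\bigr)$, where $c=\log_r(1/g)>0$.*

For $\sigma=1$ this gives $c=1$. For $\sigma=5/4$, taking $r=7$ gives $c>0.42$, against the upper bound of $1/2$. Together with Theorem 1 at $\theta=0$, it yields the threshold.

**Corollary 1 (Threshold at two).** *Fix $\sigma\ge1$. There is a finite $\lambda$ such that every market has a $\sigma$-shill-proof, $\lambda$-efficient mechanism if and only if $\sigma\ge2$.*

### 5.3 Revenue-Maximizing Equilibria

When equilibria differ in revenue, one may compare only the most profitable ones, as Afiouni and Kroer do.

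**Definition 4 (Weak shill-proofness).** A mechanism is *weakly shill-proof* if the following holds for every instance and every extension. The extension has an equilibrium of maximum total revenue in which the real buyers pay, in total, no more than the revenue of some equilibrium of the original instance.

Every 1-shill-proof mechanism is weakly shill-proof. Efficiency is still required at every equilibrium, as it holds in the welfare theorem of Afiouni and Kroer.

**Theorem 4 (Logarithmic loss under weak shill-proofness).** *Suppose that, for every $L$, some mechanism for $\mathcal G(L,k)$, not necessarily anonymous, is weakly shill-proof and $\lambda$-efficient. Then $\lambda\ge\lfloor\log_4k\rfloor/4$.*

## 6 Conclusion

The welfare guarantee and the shill-proofness of first-price pacing each extend beyond single-item auctions, but in general markets they do not extend together. A constant welfare guarantee requires that shills be able to come arbitrarily close to doubling revenue. Below that threshold, norm maximization is worst-case optimal among anonymous mechanisms up to a factor of four.

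It remains open whether using names can improve the exponent $\theta$. For weak shill-proofness, our bounds leave a gap between $\Omega(\log k)$ and $k+1$. Our constructions also use many more groups than $k$, so markets with few outcomes may admit better trade-offs.

## Appendix A Missing Proofs

### A.1 Missing Proofs from Section 3

#### A.1.1 Proof of Proposition 1

Fix $K>1$. Buyer 1 has value $2K$ for outcome 1 and budget 1. Buyer 2 has value 1 for outcome 2 and budget 2. All other values are zero.

Suppose the total bid for outcome 2 in an equilibrium is $w\in[1,K]$. If buyer 1 bid more than $w$, she would overspend. If she bid less, she would be paced while paying nothing. So she bids $w$, is paced, and wins with probability $1/w$.

Buyer 2 cannot exhaust her budget, so she always bids 1. Without shills, $w=1$ and revenue is 1. Now add a shill with value $K-1$ for outcome 2 and budget $K$. The shill is also unpaced, so $w=K$. Buyer 1 pays 1 and buyer 2 pays $1-1/K$. Their total tends to 2 as $K\to\infty$. ∎

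### A.2 Missing Proofs from Section 4

#### A.2.1 Proof of Theorem 1

For $\theta=1$, the payments are those of a first-price single-item market with values $\max_yv_{ij}(y)$. Conitzer et al. (2022) prove that such a market has an equilibrium, that its multipliers and revenue are unique, and that fake buyers cannot increase the revenue from real buyers (Theorem 1 and Proposition 1 of the arXiv version). This gives parts 1 and 2. For those parts we may therefore assume $q<\infty$.

*Part 1.* On $(0,1]^N$, consider

$$F(\alpha)=\sum_j\max_{y\in Y_j}f_{jy}(\alpha)-\sum_iB_i\log\alpha_i,\qquad f_{jy}(\alpha)=\|(\alpha_iv_{ij}(y))_i\|_q.$$

This function is continuous and strictly convex, and it tends to infinity when any $\alpha_i\to0$. It has a unique minimizer.

Each $f_{jy}$ is either identically zero, or positive and differentiable on the open positive orthant with

$$\alpha_i\,\partial_if_{jy}=b_{ij}(y)^q/f_{jy}^{\,q-1}.$$

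The subdifferential of a finite maximum of differentiable convex functions is the convex hull of the active gradients. So the subgradients of the first term of $F$ are exactly the vectors $(p_i/\alpha_i)_i$ with $(x,p)\in\mathcal M_\theta(\alpha v)$.

Hence $\alpha$ minimizes $F$ if and only if some such $p$ satisfies $p_i\le B_i$ for all $i$, with equality when $\alpha_i<1$. This is Definition 1. The revenue $\sum_jR_j$ depends only on $\alpha$.

*Part 2.* Take an equilibrium of an instance with buyers $N$, and use primes for an equilibrium of an extension. All sums over $i$ below are over $N$. Put $\tau_i=(\alpha_i'/\alpha_i)^q$.

If $\tau_i>1$, then $\alpha_i<1$, so $p_i=B_i\ge p_i'$. If $\tau_i<1$, then $\alpha_i'<1$, so $p_i'=B_i\ge p_i$. In all cases $(1-1/\tau_i)(p_i'-p_i)\le0$. Summing gives

$$\sum_i(p_i'-p_i)\le\sum_j\Bigl(\sum_i\frac{p_{ij}'}{\tau_i}-\sum_i\frac{p_{ij}}{\tau_i}\Bigr).\tag{1}$$

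If $R_j=0$, all real values at $j$ are zero and the $j$th term vanishes. Otherwise $R_j'>0$ as well, and we put $z=R_j/R_j'$. The definitions of $R_j$ and $R_j'$ as maxima give

$$\sum_i\frac{p_{ij}'}{\tau_i}=\frac{\mathbb E_{y\sim x_j'}\sum_ib_{ij}(y)^q}{(R_j')^{q-1}}\le R_jz^{q-1},\qquad
\sum_i\tau_ip_{ij}=\frac{\mathbb E_{y\sim x_j}\sum_ib_{ij}'(y)^q}{R_j^{\,q-1}}\le R_jz^{-q}.$$

Since $\sum_ip_{ij}=R_j$, the Cauchy–Schwarz inequality yields

$$\sum_i\frac{p_{ij}}{\tau_i}\ge\frac{R_j^2}{\sum_i\tau_ip_{ij}}\ge R_jz^q.$$

So the $j$th term of (1) is at most $R_j(z^{q-1}-z^q)$. For $z>1$ this is negative. For $z\le1$, set $r=z^{-q}\ge1$. Then $z^{q-1}-z^q=r^{-\theta}-r^{-1}\le\sigma_\theta-1$. Therefore

$$\sum_i(p_i'-p_i)\le(\sigma_\theta-1)\sum_jR_j=(\sigma_\theta-1)\sum_ip_i.$$

*Part 3.* Let $\theta\in[0,1]$, and let $P=\sum_jR_j$ be the equilibrium revenue. Since $p_i\le\min\{v_i(x),B_i\}$, we have $P\le\mathrm{LW}(x)$. Each vector $b_j(y)$ has at most $k$ nonzero entries, so Hölder's inequality gives $\|b_j(y)\|_1\le k^\theta R_j$. For any allocation $x^*$,

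$$\mathrm{LW}(x^*)\le\sum_{i:\alpha_i<1}B_i+\sum_{i:\alpha_i=1}b_i(x^*)\le P+k^\theta P.\qquad∎$$

### A.3 Missing Proofs from Section 5

In a group market, values and bids are positive scalars, and a buyer $i$ in group $a$ pays at most $b_ix_a$.

#### A.3.1 Proof of Lemma 1

Fix a group $a$ and $\varepsilon\in(0,1)$. Let $n$ be the number of buyers and let $Q\le P$ be the total payment from outside $a$. For large $H$, define an instance as follows.

- A buyer in $a$ has value $b_i$ and budget $b_i$.
- A buyer outside $a$ with $p_i>0$ has value $H$ and budget $p_i$.
- A buyer outside $a$ with $p_i=0$ has value $b_i$ and budget $\varepsilon$.

The given state is an equilibrium of this instance. Its liquid welfare is at most $x_aW_a+Q+n\varepsilon$.

Consider the lottery that chooses $a$ with probability $1-\varepsilon$ and a uniformly random outcome otherwise. For $H$ large enough, its liquid welfare is at least $(1-\varepsilon)W_a+Q$. Applying efficiency and letting $\varepsilon\to0$ gives

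$$W_a+Q\le\lambda(x_aW_a+Q),$$

which proves part 1.

A buyer as in part 2 bids at most $W_a\le2\lambda P\le2\lambda\sum_iB_i$. This is below her value, so she is paced and spends her budget. ∎

#### A.3.2 Proof of Proposition 2

Write $s=\sigma-1$ and $\rho_t=u_{t+1}/u_t\in[1,k]$. Fix an integer $D\ge2$, put $L=D^{d+2}$ and $H=4\lambda Lk$, and take the assumed mechanism for $\mathcal G(L,k)$. A *unit buyer* has value 1 and budget $1/D$.

For $t=0,\dots,d$, we construct an instance $I_t$, an equilibrium $E_t$ with revenue $P_t$, and a set $A_t$ of $D^{d+2-t}$ groups. They will have two properties:

- Every group in $A_t$ consists of exactly $u_t$ unit buyers.
- Every buyer has value 1 or $H$, and budget at most $1/D$.

By the second property, $H$ always exceeds $2\lambda$ times the total budget.

In $I_0$, every group has one unit buyer, and $A_0$ contains all groups. Any equilibrium $E_0$ has $P_0\le\sum_ax_a=1$. We pass from $t$ to $t+1$ in three steps.

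*Step 1 (reinterpreting the equilibrium).* Let $A_{t+1}$ consist of the $|A_t|/D$ groups of $A_t$ with the smallest probabilities in $E_t$. Their total probability is at most $1/D$, so their buyers pay at most $k/D$ in total.

Turn each buyer outside $A_{t+1}$ with $p_i>0$ into a *blocker*, by giving her value $H$ and budget $p_i$. Leave all other buyers unchanged, and call the resulting instance $J_t$. In $E_t$, each blocker bids at most $H$ and spends exactly her new budget. So $E_t$ is an equilibrium of $J_t$. The blockers' budgets sum to at least $P_t-k/D$.

*Step 2 (adding copies).* Obtain $I_{t+1}$ from $J_t$ by adding $u_{t+1}-u_t$ unit buyers to each group in $A_{t+1}$. Both properties are preserved. Let $E_{t+1}$ be any equilibrium. Write $P_{t+1}=Q+Z$, where $Z$ is the payment of the groups in $A_{t+1}$ and $Q$ is that of the other groups.

By Lemma 1(2), all blockers outside fewer than $2\lambda$ groups spend their budgets. Each group has total budget at most $k/D$. Hence

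$$Q\ge P_t-(1+2\lambda)k/D.\tag{2}$$

*Step 3 (choosing the real buyers).* In each group of $A_{t+1}$, declare real the $u_t$ buyers who pay most in $E_{t+1}$. Declare real all buyers outside $A_{t+1}$ as well. The real buyers form a renaming of $J_t$. By anonymity, their instance has an equilibrium with revenue $P_t$. Since $I_{t+1}$ is an extension of that instance,

$$Q+Z/\rho_t\le\sigma P_t.\tag{3}$$

Combining (2) and (3),

$$P_{t+1}\le\rho_t\sigma P_t-(\rho_t-1)Q\le(1+s\rho_t)P_t+(1+2\lambda)k^2/D.$$

This completes the construction, and gives

$$P_d\le\prod_{t<d}(1+s\rho_t)+O(1/D),$$

where the implied constant depends only on $k,d,\sigma,\lambda$.

Since $|A_d|=D^2$, some group $a\in A_d$ has $x_a\le D^{-2}$ in $E_d$. Each of its buyers pays at most $D^{-2}<1/D$ and is therefore unpaced. Thus $W_a=u_d$, and Lemma 1(1) gives

$$(1-\lambda D^{-2})\,u_d\le(\lambda-1)P_d.$$

Letting $D\to\infty$ proves the proposition. ∎

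#### A.3.3 Proof of Theorem 2

We apply Proposition 2. If $\theta=0$ or $k=1$, take $d=0$ to get $\lambda\ge2$. If $\theta=1$, take $d=1$ and $u_1=k$ to get $\lambda\ge1+k$.

Now let $0<\theta<1$ and $k\ge2$. Put $r=r_\theta$ and $s=\sigma_\theta-1=r^{-\theta}-r^{-1}$. Then $1+sr=r^{1-\theta}$. Also $r\ge e$, because $-\ln\theta\ge1-\theta$.

If $r$ is an integer and $k=r^d$, take $u_t=r^t$. This gives $\lambda\ge1+k/k^{1-\theta}=1+k^\theta$.

In general, take $d=\lceil\log_rk\rceil$, with $u_t=\lceil r^t\rceil$ for $t<d$ and $u_d=k$. For $t<d-1$ we have $u_{t+1}/u_t\le r(1+r^{-t-1})$, so

$$1+s\,u_{t+1}/u_t\le(1+r^{-t-1})\,r^{1-\theta}.$$

The last ratio $u_d/u_{d-1}$ is at most $\rho=k/r^{d-1}\in(1,r]$. Since $s\le r^{-\theta}\le\rho^{-\theta}$, we have $1+s\rho\le2\rho^{1-\theta}$. Multiplying,

$$\prod_{t<d}\Bigl(1+s\frac{u_{t+1}}{u_t}\Bigr)\le2e^{1/(r-1)}k^{1-\theta}\le2e^{1/(e-1)}k^{1-\theta}<4k^{1-\theta}.$$

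Hence $\lambda\ge1+k^\theta/4$. ∎

#### A.3.4 Proof of Theorem 3

Fix $s>\sigma-1$. Define constants by

$$c_0=2,\qquad C_t=c_0+\dots+c_t,\qquad c_{t+1}=\frac{sr^2}{r-1}\,C_t.$$

Then $C_t=2\bigl(1+sr^2/(r-1)\bigr)^t$. For a large integer $D$, put

$$L_t=D^{d+2-t}\quad(0\le t\le d+1),\qquad\beta_t=\frac{c_t}{L_tr^t}\quad(0\le t\le d).$$

Implied constants below depend only on $s,r,d,k,\lambda$. We have $\beta_t/\beta_{t+1}=O(1/D)$ and $\beta_d=O(1/D)$, and we take $D$ large enough that $\beta_0<\dots<\beta_d$. Use the assumed mechanism for $L=L_0$, and fix $H>\max\{1,2\lambda Lk\beta_d\}$.

*Step 1 (patterns).* A *pattern* assigns a level in $\{0,\dots,d\}$ to every group. A group of level $t$ has $r^t$ *cells*. Each cell is a list of $t+1$ positions with budgets $\beta_0,\dots,\beta_t$, in this order. The last position of a cell is its *leader*. No group has more than $(d+1)r^d\le k$ positions.

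Order all positions by group, then by cell, then within the cell. A *copy* of the pattern is an instance obtained by filling the positions with increasing names and giving every buyer value $H$. Fix one equilibrium for each copy. Call a position *high* if its buyer bids at least 1 in that equilibrium, and *low* otherwise. A low buyer is paced, so she spends her budget.

Ramsey's theorem (1930) states that if the $n$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $n$-element subsets of one color. Color each copy by its set of high positions, and apply the theorem successively to the finitely many patterns. This gives an infinite set of names on which the high positions depend only on the pattern. We use only these names from now on.

A group of level $t$ is *strong* in a pattern if at least $(1-1/r)r^t$ of its leaders are high.

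*Step 2 (the inductive claim).* We claim that, for large $D$ and each $t\le d$, there is a pattern $\pi_t$ with:

- $L_\ell-L_{\ell+1}$ groups of level $\ell$, for each $\ell<t$;
- $L_t$ groups of level $t$, of which at least $L_{t+1}$ are strong.

The total budget of such a pattern is $T_t=C_t+O(1/D)$.

For $t=0$, each group has one buyer, with budget $2/L$. A low buyer spends this budget with a bid below 1, so her group has probability at least $2/L$. Hence at most $L/2$ buyers are low, and at least $L/2\ge L_1$ groups are strong.

Given $\pi_t$ with $t<d$, choose a set $A$ of $L_{t+1}$ strong groups of level $t$. Raise them to level $t+1$ to obtain $\pi_{t+1}$. Suppose, for a contradiction, that fewer than $L_{t+2}=|A|/D$ of them are strong in $\pi_{t+1}$. Call the other groups in $A$ *weak*. Each weak group has more than $r^t$ low leaders.

*Step 3 (extracting the smaller pattern).* Take a copy of $\pi_{t+1}$, with equilibrium $E'=(b',x',p')$. Select $r^t$ cells in each group of $A$, choosing cells with low leaders if the group is weak. Match the selected cells, in order, with the cells of the same group in $\pi_t$.

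Form a set $N$ of buyers as follows. Keep everyone outside $A$, and discard the unselected cells in $A$. From each selected cell, discard one buyer:

- If the group is weak and the matching cell of $\pi_t$ has a high leader, discard the buyer with budget $\beta_t$. Call the retained leader *switched*.
- Otherwise, discard the leader.

The names in $N$, in increasing order, fill the positions of $\pi_t$, and each stays in her group. Let $E=(b,x,p)$ be the fixed equilibrium of this copy of $\pi_t$. The two copies give the same value and budget to every buyer in $N$, except that a switched buyer has budget $\beta_t$ in the smaller copy and $\beta_{t+1}$ in the larger one.

Every group in $A$ is strong in $\pi_t$, so the number $S$ of switched buyers satisfies

$$S\ge(1-1/D)\,L_{t+1}\,(1-1/r)\,r^t.$$

By the definitions of $\beta_{t+1}$ and $c_{t+1}$, this gives $S(\beta_{t+1}-\beta_t)\ge sC_t-O(1/D)$. By Lemma 1(2), every buyer outside the favored groups spends her budget in $E'$. Therefore

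$$\sum_{i\in N}p_i'\ge T_t+S(\beta_{t+1}-\beta_t)-2\lambda k\beta_d\ge(1+s)C_t-O(1/D).\tag{4}$$

*Step 4 (applying shill-proofness).* A switched buyer satisfies

$$b_i'<1\le b_i,\qquad p_i\le\beta_t<\beta_{t+1}=p_i'.$$

In both copies, give her value $b_i$ and budget $\beta_{t+1}$. She is then unpaced and within budget in $E$, and she spends her budget in $E'$. Both states remain equilibria, and the larger instance is now an extension of the smaller one. Hence

$$\sum_{i\in N}p_i'\le\sigma\sum_{i\in N}p_i\le\sigma T_t=\sigma C_t+O(1/D).$$

Since $1+s>\sigma$, this contradicts (4) for large $D$. The claim follows.

*Step 5 (the welfare bound).* The pattern $\pi_d$ has at least $L_{d+1}=D$ strong groups of level $d$. In the equilibrium of any copy, one of them has $x_a\le1/D$ and $W_a\ge r^d/2$. For $D>\lambda$, Lemma 1(1) gives

$$(1-\lambda/D)\,r^d/2\le(\lambda-1)T_d.$$

Letting $D\to\infty$,

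$$\lambda-1\ge\frac{r^d}{2C_d}=\frac14\Bigl(\frac1r+\frac{sr}{r-1}\Bigr)^{-d}.$$

Letting $s\downarrow\sigma-1$ gives $\lambda\ge1+g^{-d}/4$. Finally, the largest admissible $d$ has $r^d=\Omega(k/\log k)$, and $g^{-d}=(r^d)^c$. ∎

#### A.3.5 Proof of Theorem 4

Let $h=\lfloor\log_4k\rfloor$, and assume $h\ge1$. All budgets in this proof equal 1, and all states have $p_i\le1$ for every buyer. The *deficit* of a state is $\sum_i(1-p_i)$.

*Step 1 (deleting buyers).* We claim that, given a state and a subset $N$ of its buyers, there is a state on $N$ with no larger deficit in which no buyer bids more than before.

Let the given state have bids $b$ and deficit $\delta$. It is an equilibrium of the instance with values $b$ and unit budgets, since nobody is paced. View this instance as an extension of its restriction to $N$. Each of its revenue-maximizing equilibria has deficit at most $\delta$, so the buyers in $N$ pay at least $|N|-\delta$ there. By weak shill-proofness, the restriction has an equilibrium with revenue at least $|N|-\delta$. Its bids are at most the values $b_i$, which proves the claim.

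*Step 2 (shrinking the groups).* Fix an integer $D$ and put $L=hD$. For each level $t=h+1,\dots,2h$, create $D$ groups of $2^t\le k$ buyers. Give all buyers a sufficiently large value. By Lemma 1(2), any equilibrium has deficit at most $2\lambda k$. Start from such an equilibrium, and process the levels in decreasing order.

When level $t$ is reached, each group of a higher level has one buyer left, and the other groups are intact. The number of buyers, and hence the revenue, is at most

$$D\bigl(2^{t+1}-2^{h+1}+h\bigr)\le D\,2^{t+1}.$$

By Lemma 1(1), each group of level $t$ that is not favored has total bid at most $2\lambda D\,2^{t+1}$. Its lowest bid is therefore at most $4\lambda D$. Keep only a lowest bidder in each group of level $t$, and apply Step 1 to obtain the next state.

*Step 3 (the final state).* At the end there are $hD$ buyers, all in different groups. Neither bids nor the deficit have increased. So revenue is at least $hD-2\lambda k$, and all but at most $2\lambda h$ buyers bid at most $4\lambda D$.

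The buyers bidding at most $4\lambda D$ pay at most $4\lambda D\sum_ax_a=4\lambda D$ in total. Each other buyer pays at most 1. Thus

$$hD-2\lambda k\le4\lambda D+2\lambda h.$$

Dividing by $D$ and letting $D\to\infty$ gives $\lambda\ge h/4$. ∎
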